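\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\CM{\mathcal{CM}}
\def\d{\,{\rm d}}
\def\bx{\boldsymbol{x}}
\def\bxi{\boldsymbol{\xi}}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Differences of Buhmann covariance functions: an elementary proof of positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Porcu, Zastavnyi and Bevilacqua gave conditions under which weighted differences of two rescaled Buhmann functions of Wendland type are positive definite on $\R^m$. We give a short, self-contained proof of their theorem for its whole range of parameters, including the necessity statements. The deepest ingredient of the original proof is the theorem of Fields and Ismail that $(x^3+x)^{-q}$ is completely monotone for $q\ge1$. We obtain it by integrating a third order differential equation by parts. No Bessel functions or hypergeometric identities are used.
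\end{abstract}

\section{Introduction}

Compactly supported positive definite functions lead to sparse matrices, both in kernel interpolation and in kriging. The models of Askey \cite{askey}, Wendland \cite{wen} and Gneiting \cite{gnei} are standard examples. They belong to a two-parameter subfamily $h_{\mu,\nu}$ of the class of Buhmann \cite{buh}; see \cite{zt,z06}. Porcu, Zastavnyi and Bevilacqua \cite{pzb} observed that a weighted difference of two rescaled copies of $h_{\mu,\nu}$ can be smoother at the origin than $h_{\mu,\nu}$ itself. Their main result \cite[Theorem~2]{pzb} gives conditions for such differences to be positive definite. Other kernels and negative weight exponents were later considered in \cite{fpbk}.

The proof in \cite{pzb} uses Hankel transform identities from \cite{zt,z06} to reach a question on complete monotonicity, and answers it by quoting \cite{ap,fi,moak,z00,zt}. The main difficulty lies in the theorem of Fields and Ismail \cite{fi}. The shortest earlier proof of that theorem known to us is due to Gasper \cite{gasper}; see also Cho and Yun \cite[Section~5]{cy}. It expands a ${}_1F_2$ function in squares of Bessel functions and evaluates the coefficients by Saalsch\"utz's formula.

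Here we prove all of \cite[Theorem~2]{pzb} from the textbook theorems of Bochner and Bernstein. The principal simplification is Lemma~\ref{key}. For $q>1$, the inverse Laplace transform of $(x^3+x)^{-q}$ solves a third order equation, and an integration by parts shows that it has no positive zero. Quadratic identities of this kind are classical in oscillation theory \cite{mam,greg}, but we have not seen them applied to this question.

We write $\Phi_m$ for the set of continuous $\varphi:[0,\infty)\to\R$ such that $\varphi(\|\cdot\|)$ is positive definite on $\R^m$. We write $\CM$ for the set of smooth $g:(0,\infty)\to\R$ with $(-1)^jg^{(j)}\ge0$ for all $j\ge0$. This set contains $x^{-r}$ for $r\ge0$, and it is closed under sums and products. The Laplace transform is $Lg(z)=\int_0^\infty e^{-zt}g(t)\d t$. The two theorems are used in the following form \cite{sas,widder}.
\begin{itemize}
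\item (Bochner) A continuous integrable function on $\R^m$ is positive definite if and only if its Fourier transform is nonnegative.
\item (Bernstein, with uniqueness) Let $g$ be continuous on $[0,\infty)$ and of polynomial growth. Then $Lg$ determines $g$, and $Lg\in\CM$ if and only if $g\ge0$.
\end{itemize}
The letter $c$ denotes positive constants that depend only on the parameters.

Section~2 states the problem and computes the transforms. Section~3 contains the theorem and its proof. Section~4 relates the steps to earlier work.

\section{The functions $h_{\mu,\nu}$. Formulation of the problem}

\subsection{Definition}

Throughout, we assume
\begin{equation}\label{ass}
m\in\N,\quad \mu>0,\quad \nu>\tfrac12,\quad \mu+\nu>1,\quad \varepsilon>0,
\end{equation}
and put $\lambda:=(m-1)/2+\nu$. Let $h_{\mu,\nu}(x):=0$ for $|x|\ge1$, and
\begin{equation}\label{h}
h_{\mu,\nu}(x):=\int_{|x|}^1(1-s)^{\mu-1}(s^2-x^2)^{\nu-1}\d s,\qquad |x|<1.
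\end{equation}
The other integral used for $h_{\mu,\nu}$ in \cite[Equation~(4)]{pzb} becomes \eqref{h} under the substitution $s=1-u(u-|x|)$. The function $h_{\mu,\nu}$ is continuous. Indeed, for $0\le x<1$ it equals
$$
(1-x)^{\mu+\nu-1}\int_0^1(1-v)^{\mu-1}v^{\nu-1}\big(2x+(1-x)v\big)^{\nu-1}\d v,
$$
and dominated convergence applies because $v\le 2x+(1-x)v\le2$.

\subsection{Fourier and Laplace transforms}

For real $p,q$, let
$$
K_{p,q}(z):=z^{-p}(1+z^2)^{-q},\qquad \Re z>0,
$$
with principal branches. For $p,q>0$, let
$$
E_{p,q}(t):=\int_0^1\!\!\int_{-s}^{s}(1-s)^{p-1}(s^2-y^2)^{q-1}e^{ity}\d y\d s,
\qquad k_{p,q}(t):=t^{p+2q-1}E_{p,q}(t).
$$
Thus $E_{p,q}$ is the Fourier transform of a finite, symmetric, positive measure on $[-1,1]$. It is real and smooth on $\R$, each of its derivatives is bounded, and $E_{p,q}(0)>0$.

\begin{lemma}\label{transf}
The Fourier transform of $h_{\mu,\nu}(\|\cdot\|)$ on $\R^m$ is $cE_{\mu,\lambda}(\|\bxi\|)$. Moreover, $Lk_{p,q}=cK_{p,q}$ for all $p,q>0$.
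\end{lemma}

\begin{proof}
Take $\bxi=(t,0,\dots,0)$ and write $\bx=(y,\bx')$. For $|y|<s$, scaling shows that the integral of $(s^2-y^2-\|\bx'\|^2)^{\nu-1}$ over $\|\bx'\|^2<s^2-y^2$ is $c(s^2-y^2)^{\lambda-1}$. The first claim follows from \eqref{h} and Fubini's theorem.

In the integral for $E_{p,q}(t)$, put $ts=v+r$ and $ty=v-r$. This gives
$$
k_{p,q}(t)=2^{2q-1}\iint_{v,r>0,\;v+r<t}(t-v-r)^{p-1}\,v^{q-1}e^{iv}\,r^{q-1}e^{-ir}\d v\d r .
$$
The right side is a convolution of three functions, so its Laplace transform is $cz^{-p}(z-i)^{-q}(z+i)^{-q}$.
\end{proof}

\subsection{The problem}

\begin{problem}[\cite{pzb}]
{\rm Under \eqref{ass}, find conditions ensuring that
\begin{equation}\label{strong}
f(x):=\beta_2^{\varepsilon}h_{\mu,\nu}\Big(\frac{x}{\beta_2}\Big)-\beta_1^{\varepsilon}h_{\mu,\nu}\Big(\frac{x}{\beta_1}\Big)\in\Phi_m
\quad\text{for all }\beta_2>\beta_1>0 .
\end{equation}}
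\end{problem}

\section{Solution of the problem}

We first derive the criterion of \cite[Proposition~1]{pzb}. Put
$$
a:=\frac{\varepsilon-2\nu+1}{\varepsilon+m}=1-\frac{2\lambda}{\varepsilon+m},
\qquad G(z):=(a+z^2)K_{\mu,\lambda+1}(z).
$$

\begin{prop}\label{crit}
Condition \eqref{strong} holds if and only if $G\in\CM$. In that case $|G(x+i)|\le G(x)$ for all $x>0$.
\end{prop}

\begin{proof}
Write $E$, $k$, $K$ for $E_{\mu,\lambda}$, $k_{\mu,\lambda}$, $K_{\mu,\lambda}$. By Lemma~\ref{transf}, the Fourier transform of $\beta^\varepsilon h_{\mu,\nu}(\|\cdot\|/\beta)$ is $c\beta^{\varepsilon+m}E(\beta\|\bxi\|)$. By Bochner's theorem, \eqref{strong} therefore says that $t^{\varepsilon+m}E(t)$ is nondecreasing on $(0,\infty)$. Equivalently, the function
$$
w:=t^{\mu+2\lambda-1}\big((\varepsilon+m)E+tE'\big)=(tk)'+(\varepsilon+m-\mu-2\lambda)k
$$
is nonnegative. We have $L[(tk)']=-z(Lk)'$ and $-zK'/K=\mu+2\lambda-2\lambda/(1+z^2)$. Hence
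$$
Lw(z)=cK(z)\Big(\varepsilon+m-\frac{2\lambda}{1+z^2}\Big)=c(\varepsilon+m)G(z),\qquad \Re z>0.
$$
Bernstein's theorem gives the equivalence. If $w\ge0$, then $|Lw(x+i)|\le Lw(x)$.
\end{proof}

The next lemma is the Fields--Ismail theorem.

\begin{lemma}\label{key}
If $q\ge1$, then $K_{q,q}\in\CM$.
\end{lemma}

\begin{proof}
We have $K_{1,1}=L[1-\cos t]$, so let $\kappa:=q-1>0$. Put $u:=k_{q,q}=t^{3\kappa+2}E_{q,q}$. Then $u$ is positive for small $t>0$, and it suffices to show that $u$ has no zero in $(0,\infty)$.

For $j\le3$, the derivative $u^{(j)}$ has polynomial growth and is $O(t^{3\kappa+2-j})$ at the origin. Hence $L[u^{(j)}]=x^jU$, where $U:=Lu=c(x^3+x)^{-q}$. The identity $-\big((x^3+x)U\big)'=\kappa(3x^2+1)U$ is thus the Laplace transform of
\begin{equation}\label{ode}
t(u'''+u')=\kappa(3u''+u).
\end{equation}
Let $Q:=2uu''-(u')^2+u^2$. Then
$$
Q'=2u(u'''+u'),\qquad 2Q+(u^2)''=2u(3u''+u).
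$$
So \eqref{ode}, multiplied by $2t^{-2\kappa-1}u$, reads
\begin{equation}\label{energy}
\big(t^{-2\kappa}Q\big)'=\kappa\,t^{-2\kappa-1}(u^2)''.
\end{equation}
Suppose that $u(T)=0$ for some $T>0$. At $T$ we have $Q=-(u')^2$ and $u^2=(u^2)'=0$. Integrate \eqref{energy} over $(0,T)$, and integrate the right side by parts twice. The boundary terms at the origin are $O(t^{4\kappa+2})$ and disappear. We get
$$
-T^{-2\kappa}u'(T)^2=\kappa(2\kappa+1)(2\kappa+2)\int_0^Tt^{-2\kappa-3}u(t)^2\d t>0,
$$
which is impossible.
\end{proof}

The next lemma is needed only for the third assertion of the theorem.

\begin{lemma}\label{easy}
\begin{enumerate}
\item If $q>0$ and $p\ge\min\{2q,\max\{1,q\}\}$, then $K_{p,q}\in\CM$.
\item If $n\in\{1,2,3\}$ and $b\ge1/(2^{n-1}+1)$, then $(b+x^2)K_{n,n}\in\CM$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may multiply by negative powers of $x$. In view of Lemma~\ref{key}, it remains to treat $K_{1,q}$ for $0<q<1$, and $K_{2q,q}$ for $q>0$. For the former, Euler's beta integral gives
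$$
K_{1,q}(x)=\frac{\sin\pi q}{\pi}\int_0^\infty\frac{s^{-q}\d s}{x(x^2+1+s)} .
$$
Since $1/(x(x^2+r^2))=L[r^{-2}(1-\cos rt)]$, Tonelli's theorem shows that this is the Laplace transform of a nonnegative function. The latter function, $g:=K_{2q,q}$, satisfies $-g'=2q\,g\,L[1+\cos t]$. Leibniz's rule and induction on $j$ give $(-1)^jg^{(j)}\ge0$.

2. Since $K_{n,n}=K_{1,1}^{\,n}\in\CM$, it is enough to take $b=1/2,\,1/3,\,1/5$, respectively. We have
\begin{align*}
(1+2x^2)K_{1,1}&=L[1+\cos t],\\
(1+3x^2)K_{2,2}&=-K_{1,1}'=L[t(1-\cos t)],\\
(1+5x^2)K_{3,3}&=-x^{-1}K_{1,2}'=L\big[(t\cos\tfrac t2-2\sin\tfrac t2)^2\big].
\end{align*}
For the last equality, note that $K_{1,2}=L[1-\cos t-\frac t2\sin t]$. The square vanishes at $0$ and has derivative $t(1-\cos t-\frac t2\sin t)$.
\end{proof}

We can now prove \cite[Theorem~2]{pzb}.

\begin{theorem}\label{main}
Assume \eqref{ass}, and let $\lambda=(m-1)/2+\nu$.
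\begin{enumerate}
\item Condition \eqref{strong} implies $\varepsilon\ge2\nu-1$.
\item Condition \eqref{strong} holds if $\varepsilon\ge2\nu-1$ and $\mu\ge\lambda+3$. For $\varepsilon=2\nu-1$, it holds if and only if $\mu\ge\lambda+3$.
\item Condition \eqref{strong} holds if, for some $n\in\{1,2,3\}$, we have $q:=\lambda+1-n>0$ and
$$
\varepsilon\ge2^{1-n}\big(m+(2\nu-1)(2^{n-1}+1)\big),\qquad
\mu-n\ge\min\{2q,\max\{1,q\}\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{crit} in each case.

1. If $G\in\CM$, then $a+x^2\ge0$ for all $x>0$. So $a\ge0$, that is, $\varepsilon\ge2\nu-1$.

2. Write $G=aK_{\mu,\lambda+1}+K_{\mu-2,\lambda+1}$. If $a\ge0$ and $\mu-2\ge\lambda+1$, then both terms lie in $\CM$ by Lemma~\ref{key}. Conversely, suppose that $a=0$ and \eqref{strong} holds. As $x\to0^+$,
$$
|G(x+i)|\sim(2x)^{-\lambda-1},\qquad G(x)\sim x^{2-\mu}.
$$
The inequality $|G(x+i)|\le G(x)$ forces $\mu-2\ge\lambda+1$.

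3. The condition on $\varepsilon$ is equivalent to $a\ge1/(2^{n-1}+1)$. By Lemma~\ref{easy}, $G$ is the product of the two completely monotone functions $(a+x^2)K_{n,n}$ and $K_{\mu-n,q}$.
\end{proof}

\begin{remark}
{\rm The smoothness result \cite[Theorem~4]{pzb} can also be read off from \eqref{h}. Let $\nu\in\N$. Write $\int_{|x|}^1=\int_0^1-\int_0^{|x|}$, and expand $(1-s)^{\mu-1}$ in the second integral. For $|x|<1$ this gives
$$
h_{\mu,\nu}(x)=P(x)-\sum_{j\ge0}(-1)^j\binom{\mu-1}{j}|x|^{2\nu-1+j}\int_0^1v^j(v^2-1)^{\nu-1}\d v ,
$$
where $P$ is an even polynomial of degree $2\nu-2$ and none of the integrals vanishes. In $f$, the $j$th term acquires the factor $\beta_2^{\varepsilon-2\nu+1-j}-\beta_1^{\varepsilon-2\nu+1-j}$. The smoothness of $f$ on $(-\beta_1,\beta_1)$ is decided by the first nonzero term with even $j$. Thus $f\in C^{2\nu-2}\setminus C^{2\nu-1}$ there if $\varepsilon\ne2\nu-1$. If $\varepsilon=2\nu-1$, then $f\in C^{2\nu}\setminus C^{2\nu+1}$ there for $\mu\notin\{1,2\}$. For $\varepsilon=2\nu-1$ and $\mu\in\{1,2\}$, it is an even polynomial of degree at most $\mu+2\nu-2$ on that interval.}
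\end{remark}

\section{Relations with earlier work}

The statements above are known; our contribution is the proof. The transforms in Lemma~\ref{transf} appear in \cite{zt,z06}. The passage to $G$ and the decompositions of $G$ follow \cite{pzb}. In Lemma~\ref{easy}, the case $p=2q$ is due to Askey and Pollard \cite{ap}, the case $p=1$ to Moak \cite{moak}, and the second assertion to Zastavnyi and Trigub \cite{zt}. The necessity of $p\ge q$ for $K_{p,q}\in\CM$ is in \cite{moak,z00}. The devices we used for these facts are standard: a beta integral, a logarithmic derivative, and the comparison of a Laplace transform with its values on the real axis.

Lemma~\ref{key} was conjectured by Askey. It was proved by an asymptotic argument in \cite{fi} and by sums of squares in \cite{gasper}. Gasper's method also yields a lower bound by a squared Bessel function, which Theorem~\ref{main} does not need. Sturm-type arguments for second order equations were applied to related Bessel integrals by Makai \cite{makai}.

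Our identity \eqref{energy} is a form of Mammana's identity \cite{mam,greg}. The latter states that every solution of $y'''+2Ay'+(A'+B)y=0$ satisfies
$$
\big(2yy''-(y')^2+2Ay^2\big)'=-2By^2 .
$$
The substitution $u=t^\kappa y$ brings \eqref{ode} to this form, with $2A=1-3\kappa(\kappa+1)t^{-2}$ and $B=-\kappa(\kappa+1)(2\kappa+1)t^{-3}$. The hypothesis $q>1$ is what gives $B$ the required sign.

Finally, Lemmas~\ref{transf} and~\ref{key} show that $h_{\mu,\nu}\in\Phi_m$ whenever $\nu>\frac12$ and $\mu\ge\lambda\ge1$. For $\nu=1$, this is Askey's theorem \cite{askey} that $(1-x)_+^\mu\in\Phi_m$ for $\mu\ge(m+1)/2$, in even as well as odd dimensions.

\end{document}
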